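\documentclass[onecolumn,prb,10pt]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\sigma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hh}{\tilde h}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\atanh}{atanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short replica-free proof of the exact formulas for disordered Ising chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lucibello, Morone and Rizzo expressed the mean free energies and correlation functions of finite disordered Ising chains through the spectra of a family of integral operators. We prove their formulas with no replicas and no $n\to0$ limit, using a space on which fields act by translation and bonds are diagonal. In operator form the formulas hold at every length for i.i.d.\ couplings and fields with finite means. The closed-chain formula needs Abel summation only if a summability condition fails, which does not happen for bounded or Gaussian couplings. The eigenvalue series for free energies and connected correlations follow from the completeness assumption of those authors. For lengths at least two we remove that assumption when the couplings are symmetric, or ferromagnetic with symmetric fields. An example shows that the series can diverge in general. The double pole of the disconnected correlation follows when the leading eigenvalue is simple and dominant.
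\end{abstract}
\maketitle

\section{Introduction}

The free energy of an infinite random Ising chain is determined by the stationary law of a one-variable recursion \cite{DVP,DH}. Finite chains need more information. They are also of wider use, since open and closed chains govern the finite-size corrections of spin models on sparse random graphs \cite{Ferrari}.

Lucibello, Morone and Rizzo \cite{LMR} found formulas for the mean free energies of open and closed chains, the moments of the connected correlation, and the disconnected correlation. They decompose the $n$-replica transfer matrix under the permutation group and continue to $n=0$. There two sectors become degenerate, so eigenvectors must be rescaled by $n^{-1/2}$ and perturbed to first order in $n$. For open chains they also give cavity arguments, which assume a complete eigenbasis and, where carried out in full, retain this limit for the free energy and the disconnected correlation. A derivation of the closed-chain formula without replicas is left open in Refs.~\onlinecite{LMR,Thesis}, and we know of no later one.

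We prove all four formulas from one lemma and three short computations. The connected correlation is the chain rule, and the open-chain free energy is its double integral. The disconnected correlation is a sum over the sites of the chain. The closed-chain formula is the trace of a triangular matrix. No parameter $n$ appears, so the finite-$n$ intermediate results of Ref.~\onlinecite{LMR} are neither used nor rederived.

Several ingredients have earlier sources. The sector operators and their degeneracy are due to Weigt and Monasson \cite{WM}. The chain rule for connected correlations is used in Refs.~\onlinecite{JEM,LMR}. The sum over sites iterates a recursion sketched in Ref.~\onlinecite{LMR}, and it explains the double pole in the way suggested in Ref.~\onlinecite{MPR}. Computing traces at a fixed point, and subtracting traces of consecutive weights, goes back to Ruelle \cite{Ruelle}. Mayer \cite{Mayer} used it for M\"obius maps, where he also obtained real spectra from a Hilbert space of holomorphic functions. Periodic-orbit formulas for Lyapunov exponents appear in Refs.~\onlinecite{Mainieri,Pollicott,JM}. The closest rigorous work is that of Jurga and Morris \cite{JM}, who relate traces to the eigenvalues of products drawn from a finite set of positive matrices. Our spaces carry Bargmann's discrete series \cite{Bargmann}, and averaged representations of $\mathrm{SL}(2,\mathbb R)$ are applied to random products in Ref.~\onlinecite{CTT}. We need no result from representation theory.

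Section~\ref{sec:main} states the results. Section~\ref{sec:spec} contains the lemma and the passage from operators to eigenvalues. Section~\ref{sec:cav} proves the four formulas, using only the lemma.

\section{Definitions and main results}\label{sec:main}

We absorb $\beta$ into the couplings and fields. A closed chain has partition function $\Tr M_\ell\cdots M_1$, with $M_i(\s',\s)=e^{J_i\s'\s+h_i\s}$. An open chain has spins $\s_0,\dots,\s_\ell$, couplings $J_0,\dots,J_{\ell-1}$, interior fields $h_1,\dots,h_{\ell-1}$ and two end fields. All these variables are independent. Couplings, interior fields and end fields are distributed as $J$, $h$ and $\hh$, whose laws are arbitrary with finite means. We write $f^c_\ell$ and $f^o_\ell$ for $-\E\log Z$ in the two cases. Put
\[
t=\tanh J,\quad \tau_k=\E t^k,\quad \hat u(J,v)=\atanh(t\tanh v),\quad s(v)=\cosh^{-2}v,
\]
\[
w_h(v)=\log\frac{\cosh(v+h)}{\cosh v},\qquad \theta_h(v)=w_h'(v)=\tanh(v+h)-\tanh v .
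\]
Primes on functions are derivatives in $v$. For real $v$ we have $|\hat u|\le|J|$, $|\hat u'|\le|t|$ and $|w_h|\le|h|$. Hence $u\mapsto\hat u(J,u+h)$ contracts the Wasserstein distance between laws by $\E|t|<1$, and has a unique stationary law $P$. Below, $u,u'$ have law $P$, and $\eta$ has the law of $u+h$. They are independent of each other and of everything else. Define
\[
-f_0=\E\log2\cosh J+\E w_h(u),\qquad m=\E\tanh(u+\hh).
\]

For $q\ge1$, the \emph{sector} $\HH_q$ is the Hilbert space of holomorphic functions on the strip $|\mathrm{Im}\,v|<\pi/4$ with finite norm
\[
\|f\|^2=\frac{2q-1}{\pi}\int|f(v)|^2\cos^{2q-2}(2\,\mathrm{Im}\,v)\,\dd^2v .
\]
It carries the bilinear form $[f,g]=\langle f,\RR g\rangle$, where $(\RR g)(v)=\overline{g(-\bar v)}$. Fields and bonds act by
\[
(A_hf)(v)=f(v+h),\qquad (B_Jf)(v)=\hat u'(J,v)^q\,f(\hat u(J,v)).
\]
We set
\[
A=\E A_h,\qquad B=\E B_J,\qquad L_q=AB,\qquad K_\ell=B(AB)^{\ell-1}.
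\]
The operator $L_q$ is the transpose of the $q$-th integral operator of Refs.~\onlinecite{WM,LMR}. Let $D^{(q)}$ list its nonzero eigenvalues with algebraic multiplicity. On $\HH_1$ we need one more operator,
\[
(\Theta_hf)(v)=\theta_h(v)\,\E_\eta\int_\eta^{v+h}f,\qquad \Theta=\E\Theta_h .
\]
The ends of an open chain enter through $b_q=\E A_{\hh}s^q\in\HH_q$ for $q\ge1$, and through two vectors of $\HH_1$,
\[
b_0=\E(\theta_{\hh}-\theta_\eta),\qquad
\gamma=\E\big[\theta_{\hh}\,(\tanh(\cdot+\hh)-m)+(\tanh\hh+m)(\theta_{\hh}-\theta_\eta)\big].
\]
The operator $K_\ell$ acts on $\HH_q$ when it is applied to $b_q$ with $q\ge1$, and on $\HH_1$ otherwise.

\begin{theorem}\label{t1}
For all $\ell,q\ge1$, the open chain satisfies
\begin{align}
\E\langle\s_0\s_\ell\rangle_c^q&=[b_q,K_\ell b_q],\label{conn}\\
-f^o_\ell&=-\ell f_0+2\E\log\cosh(u+\hh)-\E\log\cosh(u+u'+h)+\log2+[b_0,K_\ell b_0],\label{open}\\
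\E\langle\s_0\rangle=\E\langle\s_\ell\rangle&=m+[b_0,K_\ell b_1],\label{mag}\\
\E\langle\s_0\rangle\langle\s_\ell\rangle&=m^2+[b_1,K_\ell\gamma]+\sum_{i=1}^{\ell-1}[b_1,K_i\Theta K_{\ell-i}b_1].\label{disc}
\end{align}
Let $\hat d_1=1$ and $\hat d_q=(-1)^{q+1}\frac{2q-1}{q(q-1)}$ for $q\ge2$. If
\begin{equation}\label{summ}
\textstyle\sum_k|\tau_k|^\ell<\infty,
\end{equation}
the closed chain satisfies
\begin{equation}\label{closed}
-f^c_\ell=-\ell f_0+\ell\Tr(\Theta K_\ell)+\sum_{q\ge1}\hat d_q\sum_{\lambda\in D^{(q)}}\lambda^\ell .
\end{equation}
Without Eq.~\eqref{summ}, Eq.~\eqref{closed} holds in the Abel sense: replace $t$ by $rt$ in $B$ and let $r\uparrow1$.
\end{theorem}

Condition \eqref{summ} holds whenever $\E e^{2|J|}<\infty$. At $h=0$ the eigenvalues in $D^{(1)}$ are the nonzero $\tau_k$, so the condition says exactly that $\sum\lambda^\ell$ converges absolutely.

To a semisimple eigenvalue $\lambda\in D^{(q)}$ we attach an eigenvector $S_\lambda$, the vector $G_\lambda=BS_\lambda/\lambda$ and the functional $g_\lambda=[G_\lambda,\cdot\,]$. They are normalized by $g_\lambda(S_{\lambda'})=\delta_{\lambda\lambda'}$. Define
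\begin{equation}\label{coef}
a_{\lambda,q}=g_\lambda(b_q),\qquad\text{and for }\lambda\in D^{(1)}:\quad a_{\lambda,0}=-g_\lambda(b_0),\quad \Delta_\lambda=\lambda\,g_\lambda(\Theta G_\lambda).
\end{equation}
Section~\ref{sec:eig} shows that these are the coefficients of Ref.~\onlinecite{LMR}. Theorem~\ref{t1} takes the form given there after the substitutions
\begin{equation}\label{series}
[b_q,K_\ell b_q]=\sum_{\lambda\in D^{(q)}}a_{\lambda,q}^2\lambda^\ell,\qquad
[b_0,K_\ell b_0]=\sum_{\lambda\in D^{(1)}}a_{\lambda,0}^2\lambda^\ell,\qquad
\Tr(\Theta K_\ell)=\sum_{\lambda\in D^{(1)}}\Delta_\lambda\lambda^{\ell-1}.
\end{equation}
The last one is always understood for $\ell\ge2$ and under Eq.~\eqref{summ}. Ref.~\onlinecite{LMR} takes for granted a complete spectral decomposition at $n=0$. In our notation this assumption reads
\begin{equation}\label{compl}
Bf=\sum_{\lambda\in D^{(q)}}\lambda\,g_\lambda(f)\,G_\lambda\qquad\text{for all }f\in\HH_q .
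\end{equation}

\begin{theorem}\label{t2}
(a) Assumption \eqref{compl} implies Eq.~\eqref{series} in the corresponding sector.

(b) Suppose that $J$ is symmetric, or that $J\ge0$ and $h$ is symmetric. Then all $\lambda\in D^{(q)}$ are real and semisimple, and Eq.~\eqref{series} holds for $\ell\ge2$.

(c) For any laws, let $\rho>0$ not be the modulus of an eigenvalue, and let the eigenvalues with $|\lambda|>\rho$ be semisimple. Then Eq.~\eqref{series}, restricted to these eigenvalues, holds up to $O(\rho^\ell)$ as $\ell\to\infty$. If those in $D^{(1)}$ are simple, there are constants $\alpha_\lambda$ such that
\begin{equation}\label{dexp}
\E\langle\s_0\rangle\langle\s_\ell\rangle=m^2+\sum_{\lambda\in D^{(1)},\,|\lambda|>\rho}\big(\Delta_\lambda a_{\lambda,1}^2\,\ell\lambda^{\ell-1}+\alpha_\lambda\lambda^\ell\big)+O(\rho^\ell).
\end{equation}
In particular, if $\lambda_1\in D^{(1)}$ is simple and strictly largest in modulus, then
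\begin{equation}\label{pole}
\E\langle\s_0\rangle\langle\s_\ell\rangle-\E\langle\s_0\rangle\,\E\langle\s_\ell\rangle=\Delta_{\lambda_1}a_{\lambda_1,1}^2\,\ell\lambda_1^{\ell-1}+O(|\lambda_1|^\ell).
\end{equation}
\end{theorem}

Some hypothesis is necessary for Eq.~\eqref{series}, because the series can diverge (Section~\ref{sec:ex}). For the disconnected correlation, the exact statement is Eq.~\eqref{disc}. We claim its eigenvalue expansion only in the asymptotic sense \eqref{dexp}.

\section{Spectral decomposition}\label{sec:spec}

We use the Riesz--Schauder theory of compact operators and three standard facts on the Schatten norms $\|\cdot\|_p$ \cite{Simon}.
\begin{itemize}
\item H\"older's inequality: $\|X_1\cdots X_j\|_1\le\prod_i\|X_i\|_{p_i}$ if $\sum_i1/p_i=1$, with $\|\cdot\|_\infty$ the operator norm.
\item Lidskii's theorem: the trace of a trace-class operator is the sum of its eigenvalues, counted with algebraic multiplicity.
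\item If $X$ is trace class and $Y_N\to Y$ strongly, then $\Tr Y_NX\to\Tr YX$.
\end{itemize}

\subsection{Fields and bonds}

\begin{lemma}\label{lem}
(i) The functions $s^q\tanh^{k-q}$, $k\ge q$, once normalized, form an orthonormal basis $(e_k)$ of $\HH_q$, with $e_q=s^q$. The operator $A_h$ is unitary, and $B_Je_k=t^ke_k$.

(ii) The form $[\cdot,\cdot]$ is symmetric and nondegenerate, and $A_h$, $B_J$, $K_\ell$ are symmetric for it. For real $v$,
\begin{equation}\label{eval}
[A_vs^q,f]=f(v),\qquad\text{and on }\HH_1:\quad[\theta_v,f]=\int_0^vf .
\end{equation}

(iii) $\|\Theta_h\|_2\le|h|\,(2+\E|\eta|)$.
\end{lemma}

\emph{Proof.} (i) The map $x=\tanh v$ sends the strip onto the unit disc, and $1-|x|^2=|s(v)|\cos(2\,\mathrm{Im}\,v)$. For $f=s^qF(x)$ this gives
\[
\|f\|^2=\frac{2q-1}{\pi}\int_{|x|<1}|F|^2(1-|x|^2)^{2q-2}\,\dd^2x .
\]
The monomials are an orthogonal basis for this norm, and $F=1$ has norm one. Real translations preserve the strip and its weight. Finally, $\tanh\hat u=t\tanh v$ and its derivative $s(\hat u)\hat u'=t\,s(v)$ give $B_Je_k=t^ke_k$.

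(ii) We have $[e_j,e_k]=(-1)^{k-q}\delta_{jk}$. So the form is symmetric and nondegenerate, $B_J$ is symmetric, and $[s^q,f]=f(0)$. The relation $\RR A_h=A_{-h}\RR$ makes $A_h$ symmetric, and therefore $K_\ell$ too. Thus $[A_vs^q,f]=[s^q,A_vf]=f(v)$. The second identity follows from $\theta_v=\int_0^vA_as\,\dd a$. Note also that $|f(v)|\le\|f\|$ and $\|\theta_v\|\le|v|$ for real $v$.

(iii) Write $(A_{-h}\Theta_hf)(v)=\theta_h(v-h)\big(\E_\eta\int_\eta^0f+\int_0^vf\big)$. The first term has rank one and norm at most $|h|\,\E|\eta|$. For the second, put $y=\tanh h$, so that $\theta_h(v-h)=y\,s(v)/(1-y\tanh v)$. In $\HH_1$ we have $e_k=\sqrt k\,s\tanh^{k-1}$, and this term sends $e_k$ to $\sum_{i\ge1}y^ie_{k+i}/\sqrt{k(k+i)}$. Its squared Hilbert--Schmidt norm is
\[
\sum_{i,k\ge1}\frac{y^{2i}}{k(k+i)}=\sum_{1\le j\le i}\frac{y^{2i}}{ij}\le\log^2(1-|y|)\le4h^2.\qquad\square
\]

Since $Be_k=\tau_ke_k$ and $\tau_k\to0$, the operator $L_q$ is compact, with norm less than one. Under Eq.~\eqref{summ}, $\|B\|_\ell$ is finite, so $K_\ell$ and $L_q^\ell$ are trace class.

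\subsection{Left and right eigenvectors}\label{sec:eig}

Let $L_qS=\lambda S$ with $\lambda\ne0$, and put $G=BS/\lambda$ and $g=[G,\cdot\,]$. Then $AG=S$ and
\[
g(L_qf)=[BAG,f]=\lambda g(f),\qquad S(v)=g(\E A_{v+h}s^q).
\]
These are the eigenvalue equation of Ref.~\onlinecite{LMR}, in weak form, and the relation given there between left and right eigenfunctions.

The map $S\mapsto g$ is injective. The left and right eigenspaces have the same finite dimension, so it is a bijection between them. For semisimple $\lambda$ the symmetric pairing $g(S')=[G,AG']$ is therefore nondegenerate, and it has an orthonormal basis over $\mathbb C$. This is the normalization used in Eq.~\eqref{coef}.

Our $a_{\lambda,q}$ has the same definition as in Ref.~\onlinecite{LMR}. The other two coefficients are defined there through the derivative of $g$. After an integration by parts they read
\begin{gather*}
a_{\lambda,0}=c-g(\E\theta_{\hh}),\qquad \Delta_\lambda=-g\big(\E[\theta_h\,S_0(\hat u(J,\cdot+h))]\big),\\
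\text{where}\qquad c=\frac{g(\E\theta_h)}{1-\lambda},\qquad S_0(v)=c-g(\E\theta_{v+h}).
\end{gather*}
To compare, use Eq.~\eqref{eval} with $AG=S$ and $BS=\lambda G$:
\[
g(\E\theta_{v+h})=g(\E\theta_h)+\int_0^vS,\qquad \E_J\int_0^{\hat u(J,a)}S=\lambda\,g(\theta_a).
\]
Average the first identity over $v=\hat u(J,\eta)$, which has law $P$. This gives $g(\E\theta_\eta)=c$, so $a_{\lambda,0}=-g(b_0)$. It follows that $S_0(v)=\lambda c-\int_0^vS$, and so $\E_JS_0(\hat u(J,a))=-\lambda\,\E_\eta\int_\eta^aG$. Hence $\Delta_\lambda=\lambda g(\Theta G)$, as in Eq.~\eqref{coef}.

\subsection{The eigenvalue series}

We now deduce Theorem~\ref{t2} from Theorem~\ref{t1}.

(a) Applying Eq.~\eqref{compl} to $L_q^{\ell-1}f$ gives $K_\ell f=\sum_\lambda\lambda^\ell g_\lambda(f)G_\lambda$, hence the first two series. For $\ell\ge2$ the operator $X=L_1^{\ell-1}\Theta$ is trace class by H\"older's inequality, since $\|\Theta\|_\ell\le\|\Theta\|_2$. So Eq.~\eqref{compl} may be inserted term by term in $\Tr(\Theta K_\ell)=\Tr(BX)$, which gives the third series. For $\ell\ge2$ we have used Eq.~\eqref{compl} only on the closure of the range of $L_q$.

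(b) In both cases $\tau_k\ge0$ for all $k$. Let $C=B^{1/2}$ and $N=CAC$. The nonzero eigenvalues of $N$ and $L_q$ agree, with multiplicities. If $h$ is symmetric, then $A^*=A$. If $J$ is symmetric, the parity $\Pi f=f(-\,\cdot)$ satisfies $\Pi C=C\Pi=(-1)^qC$ and $\Pi A\Pi=A^*$. Either way $N$ is compact and self-adjoint.

It is also symmetric for $[\cdot,\cdot]$, so it commutes with $\RR$ and has an orthonormal eigenbasis with $\RR\psi=\psi$. Therefore $Bf=\sum_\psi[C\psi,f]\,C\psi$. If $N\psi=\lambda\psi$ with $\lambda\ne0$, then $G_\lambda=C\psi/\sqrt\lambda$ and $S_\lambda=AG_\lambda$ are normalized eigenvectors, and the term is that of Eq.~\eqref{compl}. If $N\psi=0$, then $[C\psi,L_qf]=[N\psi,Cf]=0$. So Eq.~\eqref{compl} holds on the closure of the range of $L_q$, and the proof of (a) applies.

(c) Let $R(z)=B(z-L_q)^{-1}=\sum_{j\ge1}K_jz^{-j}$. Then
\[
K_\ell=\oint_{|z|=1}\frac{z^{\ell-1}\dd z}{2\pi\mathrm i}\,R(z),\qquad
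\sum_{i=1}^{\ell-1}K_i\Theta K_{\ell-i}=\oint_{|z|=1}\frac{z^{\ell-1}\dd z}{2\pi\mathrm i}\,R(z)\Theta R(z).
\]
Shrink the contours to $|z|=\rho$, where the integrals are $O(\rho^\ell)$. Each $\lambda$ crossed contributes the polar term $\lambda G_\lambda g_\lambda/(z-\lambda)$ to $R$, and the first integral gives Eq.~\eqref{series}. For the trace, fix $\ell_0$ satisfying Eq.~\eqref{summ} and expand only the middle factor of $\Theta K_\ell=\Theta K_{\ell-\ell_0}L_1^{\ell_0}$.

In Eq.~\eqref{disc}, the second integral has at a simple $\lambda$ the residue $(\ell-1)\lambda^{\ell-1}\Delta_\lambda a_{\lambda,1}^2$ plus a constant times $\lambda^\ell$. This proves Eq.~\eqref{dexp}. Together with Eq.~\eqref{mag} it gives Eq.~\eqref{pole}. $\square$

\section{Cavity derivation}\label{sec:cav}

We now prove Theorem~\ref{t1}. Summing over one spin gives
\begin{equation}\label{step}
\sum_\s e^{J\s'\s+h\s}\frac{e^{v\s}}{2\cosh v}=2\cosh J\;e^{w_h(v)}\,\frac{e^{\hat u\s'}}{2\cosh\hat u},\qquad\hat u=\hat u(J,v+h).
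\end{equation}

\subsection{Connected correlations and open chains}

Fix the end fields to $v$ on $\s_0$ and $h_\ell=v'$ on $\s_\ell$. The messages are $u_1=\hat u(J_0,v)$ and $u_{i+1}=\hat u(J_i,u_i+h_i)$. Iterating Eq.~\eqref{step} gives
\begin{equation}\label{logZ}
\log Z=\log2\cosh v+\sum_{i=0}^{\ell-1}\log2\cosh J_i+\sum_{i=1}^\ell w_{h_i}(u_i).
\end{equation}
By the chain rule and independence,
\begin{equation}\label{chain}
(K_if)(v)=\E\big[(\partial_vu_i)^qf(u_i)\big].
\end{equation}
Now $\langle\s_\ell\rangle=\tanh(u_\ell+v')$, so $\langle\s_0\s_\ell\rangle_c=s(u_\ell+v')\,\partial_vu_\ell$. Equations~\eqref{chain} and \eqref{eval} give
\begin{equation}\label{kernel}
\E\langle\s_0\s_\ell\rangle_c^q=[A_vs^q,K_\ell A_{v'}s^q].
\end{equation}
Averaging over the end fields proves Eq.~\eqref{conn}.

Let $F(v,v')=\E\log Z$, which is symmetric in its arguments. For $q=1$, Eq.~\eqref{kernel} is $\partial_v\partial_{v'}F$. Integrate each variable from a copy of $\eta$ to a copy of $\hh$, and average:
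\[
-f^o_\ell-2\E F(\eta,\hh)+\E F(\eta,\eta')=[b_0,K_\ell b_0].
\]
When $v=\eta$, every $u_i$ has law $P$. Also $\E\log2\cosh\eta=\E w_h(u)+\E\log2\cosh u$. So Eq.~\eqref{logZ} gives $\E F(\eta,v')=-\ell f_0+\E\log2\cosh(u+v')$, and Eq.~\eqref{open} follows.

\subsection{The disconnected correlation}

Let $m_j(v)$ be the mean of $\langle\s_j\rangle$ in a chain with $j$ bonds and end fields $v$ and $\hh$. Equation~\eqref{kernel} gives $m_j'=K_jb_1$, and stationarity gives $\E m_j(\eta)=m$. Thus
\begin{equation}\label{mj}
m_j(v)-m=\E_\eta\int_\eta^vK_jb_1=[\theta_v-\E\theta_\eta,K_jb_1].
\end{equation}
Taking $v=\hh$, and using the reflection symmetry of the chain, proves Eq.~\eqref{mag}.

Differentiating Eq.~\eqref{logZ} in $v$ gives
\[
\langle\s_0\rangle=\tanh v+\sum_{i=1}^\ell\theta_{h_i}(u_i)\,\partial_vu_i .
\]
Multiply by $\langle\s_\ell\rangle-m$ and average over everything, including the end fields. There are three kinds of terms.
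\begin{itemize}
\item For $1\le i<\ell$, averaging over the disorder beyond site $i$ replaces $\langle\s_\ell\rangle$ by $m_{\ell-i}(u_i+h_i)$. By Eq.~\eqref{mj}, the average over $h_i$ then gives $\partial_vu_i\,(\Theta K_{\ell-i}b_1)(u_i)$. By Eq.~\eqref{chain}, the term equals $[b_1,K_i\Theta K_{\ell-i}b_1]$.
\item By Eq.~\eqref{chain}, the term $i=\ell$ equals $[b_1,K_\ell\,\E\,\theta_{\hh}(\tanh(\cdot+\hh)-m)]$.
\item By Eq.~\eqref{mj} and the symmetry of $K_\ell$, the term $\tanh v$ gives $[b_1,K_\ell\,\E\tanh\hh\,(\theta_{\hh}-\theta_\eta)]$.
\end{itemize}
Adding $m\,\E\langle\s_0\rangle=m^2+m[b_1,K_\ell b_0]$ proves Eq.~\eqref{disc}.

\subsection{Closed chains}

\emph{The periodic message.} Fix the disorder. Let $\Phi$ be the composition of the maps $v\mapsto\hat u(J_i,v+h_i)$ for $i=1,\dots,\ell$, in this order. Write $\Phi(v)=\Psi(v+h_1)$, so that $\Psi$ does not depend on $h_1$. The map $\Phi$ is a contraction of $\mathbb R$. Let $u_*$ be its fixed point and $\mu=\Phi'(u_*)$, so $|\mu|\le|t_1|$.

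By Eq.~\eqref{step}, $e^{u_*\s}$ is an eigenvector of $M_\ell\cdots M_1$. Its eigenvalue $\Lambda$ is the product of the factors $2\cosh J_i\,e^{w_{h_i}}$ along the periodic orbit. Since $\Phi$ is the projective action of this matrix, the other eigenvalue is $\mu\Lambda$. Hence $Z=\Lambda(1+\mu)$, and cyclic symmetry gives
\begin{equation}\label{ring}
-f^c_\ell=\ell\,\E\log2\cosh J+\ell\,\E w_{h_1}(u_*)+\E\log(1+\mu).
\end{equation}

\emph{Two traces.} Each $B_{J_i}$ is trace class. In $\HH_q$ we use the orthonormal basis $A_{-u_*}e_k$, whose $k$-th element vanishes at $u_*$ to order exactly $k-q$. The operator $A_{h_1}B_{J_1}\cdots A_{h_\ell}B_{J_\ell}$ sends $f$ to $(\Phi')^q\,f\circ\Phi$. It is triangular in this basis, with diagonal entries $\mu^k$, $k\ge q$. Its trace is therefore $\mu^q/(1-\mu)$.

On $\HH_1$, replace the first factor $A_{h_1}$ by $\Theta_{h_1}$. After a change of variable in the integral, the new product sends $f$ to
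\[
\theta_{h_1}(v)\,\E_\eta\int_{\Psi(\eta)}^{u_*}f\;+\;\theta_{h_1}(v)\int_{u_*}^{\Phi(v)}f .
\]
The second term raises the order of vanishing at $u_*$, so its diagonal is zero. The first has rank one. Since $\theta_{h_1}=w_{h_1}'$, its trace is $w_{h_1}(u_*)-\E_\eta w_{h_1}(\Psi(\eta))$. Averaging the two traces over the disorder gives
\begin{equation}\label{avg}
\Tr L_q^\ell-\Tr L_{q+1}^\ell=\E\mu^q,\qquad \Tr(\Theta K_\ell)=\E w_{h_1}(u_*)-\E w_{h_1}(\Psi(\eta)).
\end{equation}

To justify exchanging $\E$ and $\Tr$, replace each $t_i$ by $rt_i$ with $r<1$, keeping the law of $\eta$ fixed. Then $\|B_{J_i}\|_1\le1/(1-r)$, and Fubini's theorem applies by Lemma~\ref{lem}(iii). As $r\uparrow1$, the right sides of Eq.~\eqref{avg} converge by dominated convergence. Under Eq.~\eqref{summ} the left sides converge too, by H\"older's inequality, because $B$ converges in $\|\cdot\|_\ell$. So Eq.~\eqref{avg} holds for $r<1$, and under Eq.~\eqref{summ} also for $r=1$.

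\emph{The sum over sectors.} Whenever Eq.~\eqref{avg} holds, summation by parts gives
\[
\sum_{q=1}^Q\hat d_q\Tr L_q^\ell=\sum_{q=1}^Q\frac{(-1)^{q+1}}{q}\,\E\mu^q+\frac{(-1)^{Q+1}}{Q}\Tr L_{Q+1}^\ell\;\xrightarrow[Q\to\infty]{}\;\E\log(1+\mu).
\]
Indeed $|\Tr L_q^\ell|\le\sum_{k\ge1}|r^k\tau_k|^\ell$ for every $q$, and $\sum_q|\mu|^q/q\le-\log(1-|t_1|)\le2|J_1|$. The last bound also makes $\E\log(1+\mu)$ continuous as $r\uparrow1$.

At $r=1$ the variable $\Psi(\eta)$ has law $P$ and is independent of $h_1$, so $\E w_{h_1}(\Psi(\eta))=\E w_h(u)$. By Lidskii's theorem, $\Tr L_q^\ell=\sum_{\lambda\in D^{(q)}}\lambda^\ell$. Substituting in Eq.~\eqref{ring} proves Eq.~\eqref{closed} and its Abel form. $\square$

\subsection{A divergent series}\label{sec:ex}

Take constant $J,h>0$ and constant $\hh$. The symmetric transfer matrix $e^{J\s\s'+h(\s+\s')/2}$ has two positive eigenvalues, with ratio $\nu<1$. Expand the boundary vector $e^{(\hh-h/2)\s}$ in its orthonormal eigenvectors, and let $\kappa$ be the squared ratio of the subleading to the leading component. Then
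\[
-f^o_\ell=-\ell f_0+\text{const}+\log(1+\kappa\nu^\ell).
\]
The first trace computed above is $\Tr L_1^j=\sum_{k\ge1}\nu^{kj}$ for every $j$, so $D^{(1)}$ consists of the simple eigenvalues $\nu^k$. Theorem~\ref{t2}(c) then forces $a^2_{\nu^k,0}=(-1)^{k+1}\kappa^k/k$.

As $J\to\infty$ we have $\kappa\nu^\ell\to e^{-4\hh-2(\ell-1)h}$. For any given $\ell$, choose $\hh<-(\ell-1)h/2$ and $J$ large. Then $\kappa\nu^\ell>1$, and $\sum_\lambda a_{\lambda,0}^2\lambda^\ell$ diverges. Equation~\eqref{open} remains exact.

\section{Conclusions}

The four formulas of Ref.~\onlinecite{LMR} follow from the cavity recursion once fields are represented by translations and bonds by diagonal operators. The continued multiplicities $\hat d_q$ are the Taylor coefficients of $(1-\mu)\log(1+\mu)$. The terms in $\ell\lambda^{\ell-1}$ come from inserting the single operator $\Theta$ at each site of the chain. The operator identities hold for all laws with finite means, with Abel summation for closed chains when Eq.~\eqref{summ} fails. Their eigenvalue series need a hypothesis, such as those of Theorem~\ref{t2}.

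\begin{thebibliography}{99}
\bibitem{DVP} B. Derrida, J. Vannimenus and Y. Pomeau, J. Phys. C \textbf{11}, 4749 (1978).
\bibitem{DH} B. Derrida and H. J. Hilhorst, J. Phys. A \textbf{16}, 2641 (1983).
\bibitem{Ferrari} U. Ferrari, C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, Phys. Rev. B \textbf{88}, 184201 (2013).
\bibitem{LMR} C. Lucibello, F. Morone and T. Rizzo, \emph{One-dimensional disordered Ising models by replica and cavity methods}, arXiv:1401.5052.
\bibitem{Thesis} C. Lucibello, Ph.D. thesis, Sapienza University of Rome, arXiv:1502.02471, Chapter 3.
\bibitem{WM} M. Weigt and R. Monasson, Europhys. Lett. \textbf{36}, 209 (1996).
\bibitem{JEM} K. Janzen, A. Engel and M. M\'ezard, Phys. Rev. E \textbf{82}, 021127 (2010).
\bibitem{MPR} F. Morone, G. Parisi and F. Ricci-Tersenghi, \emph{Large deviations of correlation functions in random magnets}, arXiv:1308.2037.
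\bibitem{Ruelle} D. Ruelle, Invent. Math. \textbf{34}, 231 (1976).
\bibitem{Mayer} D. H. Mayer, Commun. Math. Phys. \textbf{130}, 311 (1990).
\bibitem{Mainieri} R. Mainieri, Phys. Rev. Lett. \textbf{68}, 1965 (1992).
\bibitem{Pollicott} M. Pollicott, Invent. Math. \textbf{181}, 209 (2010).
\bibitem{JM} N. Jurga and I. Morris, \emph{Effective estimates on the top Lyapunov exponents for random matrix products}, arXiv:1901.10944.
\bibitem{Bargmann} V. Bargmann, Ann. Math. \textbf{48}, 568 (1947).
\bibitem{CTT} A. Comtet, C. Texier and Y. Tourigny, \emph{Representation theory and products of random matrices in $\mathrm{SL}(2,\mathbb R)$}, arXiv:1911.00117.
\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed. (American Mathematical Society, 2005), Chapters 2 and 3.
\end{thebibliography}
\end{document}
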